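# What Fluctuations Can and Cannot Do for a Mistuned Tug-of-War Decision Maker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tug-of-war dynamics solve the multi-armed bandit problem with a rigid body, an arbitrary fluctuation, and a weight tuned to the unknown reward probabilities. We ask whether a well-designed fluctuation can replace the tuning, and optimize over all reward-independent fluctuations for any number of machines. If the weight is too large, linear regret is unavoidable. If it is too small, the answer depends on whether the number of trials $T$ is known. Without that knowledge, an integral test determines exactly which regret rates are attainable: $T/\log T$ is, but $T/(\log T)^{1+\alpha}$ is not for any $\alpha>0$. With that knowledge, regret of order $\log T$ is attainable, even at weight zero. For two machines and weight below one, the optimal worst-case coefficient of $\log T$ is exactly twice that of unrestricted algorithms.

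---

A physical decision maker divides its work between a body, which stores experience, and a source of fluctuations, which makes the body try other options. The response of the body is largely settled when the device is built. The fluctuation is much easier to change, since one can choose its source, its amplitude and its correlations. It is therefore natural to ask how far the fluctuation can compensate for a body built for the wrong environment. In this Letter, we answer this question for the volume-conserving object of Kim, Aono and Nameda [1].

Consider $M\ge2$ slot machines. Machine $k$ pays a coin with an unknown probability $P_k\in(0,1)$, independently at each play. We call $P=(P_1,\dots,P_M)$ the environment and assume that a single machine has the largest probability $P_*$. If machine $k$ is played $N_k(T)$ times in $T$ trials, the regret is

$$R_P(T)=\sum_k\Delta_k\,E N_k(T),\qquad \Delta_k=P_*-P_k .$$

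The multi-armed bandit problem is to keep the regret small.

For algorithms that perform well in every environment, Lai and Robbins [2] showed that the optimal regret is asymptotic to $\sum_{\Delta_k>0}\Delta_k\log T/\mathrm{kl}(P_k,P_*)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Attaining it does not require knowing the horizon $T$, although such knowledge does affect the tails of the regret [3]. Suitable prior information on the probabilities permits bounded regret [4].

Tug-of-war (TOW) dynamics originated as a model of an amoeba [5] and have been implemented with chaotic lasers and electronic circuits [6,7]. For two machines, Ref. [1] argued through a Gaussian approximation that the regret is bounded at the weight $\omega_0=\gamma/(2-\gamma)$, where $\gamma=P_1+P_2$. Tamatsukuri and Takahashi [8] extended that argument to $M$ machines for an equivalent rule without fluctuation. The closest studies of the fluctuation itself are those of Okada et al. [9] and Yamagami et al. [10], who drive a bounded two-machine model with a two-valued Markov signal. The latter find numerically that negative autocorrelation helps when rewards are plentiful. Failures of exploration are also known for particular reinforcement and Boltzmann rules [11,12]. Those works concern specified families of signals or schedules. Here the fluctuation is unrestricted.

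We use the learning rule of Ref. [1], divided by $1+\omega$. If $L_k$ counts the unrewarded plays of machine $k$, its score is

$$Q_k=\frac{N_k-(1+\omega)L_k}{1+\omega}=(N_k-L_k)-\theta N_k,\qquad \theta=\frac{\omega}{1+\omega}.$$

The weight $\omega\ge0$ is fixed. At trial $t$ the body plays the machine that maximizes

$$Q_k(t-1)+\delta_k(t),$$

with ties broken by a fixed rule. Only differences of scores matter, which expresses the conservation of volume. A *fluctuation* is any random sequence $\delta(t)\in\mathbb R^M$ that is independent of the machines and whose law does not depend on $P$. It may be deterministic, nonstationary or arbitrarily correlated.

The choice $\omega=\omega_0$ puts $\theta$ midway between $P_1$ and $P_2$. More generally, we call an environment *tuned* if $\theta$ lies strictly between its two largest probabilities. Table I summarizes what can be guaranteed when tuning is not assumed.

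**Table I.** Regret attainable throughout a class of environments.

| Environments | Fluctuations allowed | Regret |
|---|---|---|
| $P_*<\theta$ | all | linear (Result 1) |
| $P_*>\theta$ | horizon unknown, independent in time | linear for some $P$ |
| $P_*>\theta$ | horizon unknown, otherwise arbitrary | $O(f(T))$ if and only if Eq. (9) holds (Result 2) |
| $P_*>\theta$ | horizon known | $O(\log T)$ (Results 3 and 4) |

Throughout, we put $\mu_k=P_k-\theta$ and $g_k=\min(\Delta_k,P_*-\theta)$, and write

$$Q_j-Q_k=\mu_jN_j-\mu_kN_k+W_{jk}.\tag{1}$$

Let $\mathcal F_t$ be generated by the whole sequence $\delta$ and the first $t$ outcomes. Each $W=W_{jk}=-W_{kj}$ is an $\mathcal F_t$-martingale whose increments lie conditionally in an interval of length one. By Hoeffding's lemma, $\exp(\zeta W(t)-\zeta^2t/8)$ is a supermartingale for every $\zeta$. The maximal inequality then gives, for $x,\eta>0$,

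$$\begin{aligned}
&\Pr\{W(t)\ge x\}\le e^{-2x^2/t},\\
&\Pr\{\exists t\ge s:\ W(t)-W(s)\ge x+\eta(t-s)\mid\mathcal F_s\}\le e^{-8\eta x},\\
&\Pr\{\exists t\ge s:\ W(t)\ge\eta t\}\le e^{-2\eta^2s}.
\end{aligned}\tag{2}$$

Doob's inequality gives $E\max_{t\le T}|W(t)|\le\sqrt T$. We denote by $F(t)$ the number of plays of inferior machines, and by

$$X=\min_{k\ne1}(Q_1-Q_k)$$

the lead of machine 1.

Let us begin with a weight that is too large, so that $P_*<\theta$. Let machines 1 and 2 be the best and the second best, and put $a=\theta-P_1$ and $b=\theta-P_2$, so that $0<a<b$. Imagine a second body, driven by the same fluctuation, in the environment $P'$ obtained by exchanging these two machines. Marking its variables with primes, Eq. (1) gives

$$\begin{aligned}
Q_1-Q_2&\le-at+(a+b)F+W_{12},\\
Q_2'-Q_1'&\le-at+(a+b)F'+W'_{21}.
\end{aligned}\tag{3}$$

If both bodies choose correctly at trial $s+1$, the left sides have a nonnegative sum at time $s$, because the fluctuation cancels. Take the last such $s<T$, or $s=0$ if there is none. Each of the trials $s+2,\dots,T$ adds at least one to $F+F'$. Since $2a<a+b$,

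$$(a+b)\{F(T)+F'(T)\}\ge2a(T-1)-W_{12}(s)-W_{21}'(s).$$

Conversely, suppose that $M=2$ and $\delta=0$. Then Eq. (3) holds with equality. The drift of $X$ is negative whenever $X>0$, so $X(T)\le1+2\max_{t\le T}|W_{12}(t)|$. Taking expectations in both arguments proves the following.

**Result 1.** *If $P_*<\theta$, every fluctuation, even one designed for the horizon $T$, satisfies*

$$\frac{R_P(T)+R_{P'}(T)}2\ge\frac{a(b-a)}{a+b}\,T-O(\sqrt T).$$

*For two machines, the zero fluctuation attains this bound up to $O(\sqrt T)$.*

We next consider a weight that is too small. An inferior machine with $\mu_k>0$ now gains score whenever it is played, and its lead can grow linearly in time. Only a fluctuation of comparable size can dislodge it. Fix $c>0$ and call trial $t$ a *kick* if

$$\max_{k\ne1}\delta_k(t)-\delta_1(t)\ge ct .$$

Let $K(t)$ count the kicks up to time $t$. Its law is the same in every environment. We need two facts about kicks.

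The first is that kicks are costly. Let $P^0$ be an environment in which machine 1 is best and $c':=\max_k|P^0_k-\theta|<c$. If machine 1 is played despite a kick at trial $t$, then $W_{1k}(t-1)\ge(c-c')t$ for some $k$. By Eq. (2), these events have summable probabilities. Hence

$$EK(T)\le C\{R_{P^0}(T)+1\},\tag{4}$$

where $C$ depends on neither $T$ nor the fluctuation.

The second is that a lead persists when kicks are scarce. Put $D_s(t)=\max_{k\ne1}\{W_{k1}(t)-W_{k1}(s)\}$ and suppose that

$$X(s)+\mu_1(t-s)-2K(t)-D_s(t)\ge c(t+1)\qquad(s\le t\le T).\tag{5}$$

If machine 1 was played at every non-kick trial in $(s,t]$, then Eq. (1) and $|\mu_k|<1$ show that the left side is at most $X(t)$. Machine 1 is therefore played at trial $t+1$, unless that trial is a kick. By induction, Eq. (5) implies

$$N_1(T)\ge T-s-K(T).\tag{6}$$

Now take two more environments, $P^1$ and $P$, in both of which machine 1 has reward probability at least $\theta+c+5\eta$, for some $\eta>0$. Let machine 1 be best in $P^1$ and inferior in $P$. Consider a single fluctuation, used for all horizons, with $R_{P^1}(T)=o(T)$. Define the $\mathcal F_s$-measurable events

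$$\mathcal A_s=\{X(s)\ge(c+4\eta)s\},\qquad \mathcal B_{s,T}=\{K(t)\le\eta t\ \text{ for } s\le t\le T\}.$$

In $P^1$ we have $X(s)\ge(c+5\eta)s-2F(s)-\max_kW_{k1}(s)$, so the probability of $\mathcal A_s$ tends to one. If $s$ is large and $\Pr(\mathcal B_{s,T})\ge3/4$, the two events occur together in $P^1$ with probability at least $1/2$.

Put $\rho=\min_k\min(P_k,1-P_k)$. Given $\delta$, every sequence of $s$ outcomes has probability at least $\rho^s$ in $P$. Thus $\mathcal A_s\cap\mathcal B_{s,T}$ has probability at least $\rho^s/2$ in $P$. By Eq. (2), with conditional probability at least $1-Me^{-8\eta^2s}$ we also have $D_s(t)\le\eta t$ for all $t\ge s$. The left side of Eq. (5) is then at least $(c+\eta)t$, so Eq. (6) applies when $s\ge1/\eta$. Since $\eta<1/5$, there is an $s_0$ such that

$$s\ge s_0,\quad T\ge4s,\quad\Pr(\mathcal B_{s,T})\ge\tfrac34
\quad\Longrightarrow\quad R_P(T)\ge\tfrac18\Delta_1\rho^sT .\tag{7}$$

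All three environments can be chosen in $J^M$ for any open interval $J\subset(\theta,1)$, by taking $\theta+c\in J$.

Equation (7) already excludes ordinary noise. If $K(t)/t\to0$ almost surely, one fixed $s$ works for all $T$, and the regret in $P$ is linear. Suppose that the regret is $o(T)$ in $P^0$ and $P^1$, so that $EK(t)=o(t)$ by Eq. (4). If the vectors $\delta(t)$ are independent, with any time-dependent laws, the strong law gives $K(t)/t\to0$. This covers all deterministic signals and all softmax temperature schedules applied to the scores $Q_k$.

The same holds if the strong mixing coefficients of $\delta$ satisfy $\sum_n\alpha(n)/n<\infty$. Indeed, $\operatorname{Var}K(t)\le t+2t\sum_{n\le t}\alpha(n)$, so Chebyshev's inequality and the Borel–Cantelli lemma apply along $t=2^j$.

When $\theta>0$, we can also take $P^0$ and $P^1$ to be tuned. Consequently, any fluctuation that keeps the regret bounded in all tuned environments has linear regret whenever an inferior machine lies above $\theta$.

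To treat arbitrary fluctuations, call $f:[1,\infty)\to(0,\infty)$ a *rate* if $f$ is nondecreasing and $f(t)/t$ is nonincreasing with limit zero. Write

$$\epsilon(t)=f(t)/t,\qquad \ell(t)=\log\{1/\epsilon(t)\}.\tag{8}$$

Then $\ell(t)\to\infty$ and $\ell(t)\le\log t+O(1)$. We will show that the deciding condition is

$$\liminf_{T\to\infty}\int_{\ell(T)}^{T}\frac{f(u)}{u^2}\,du>0 .\tag{9}$$

For necessity, suppose that the regret is $O(f(T))$ in $P^0$, $P^1$ and $P$. Equation (4) and Markov's inequality give

$$1-\Pr(\mathcal B_{s,T})\le\sum_{j\ge0:\,2^js\le T}\frac{EK(2^{j+1}s)}{\eta2^js}
\le C'\Big\{\epsilon(s)+\int_s^T\frac{\epsilon(u)}u\,du\Big\}.\tag{10}$$

Assume that the integral in Eq. (9) tends to zero along a sequence of horizons. Take $s=\lceil\kappa\ell(T)\rceil$, where $\kappa=1/\{2\log(1/\rho)\}<1$. Lowering the limit of integration from $\ell(T)$ to $s$ adds at most $\epsilon(s)\log(1/\kappa)$. The right side of Eq. (10) therefore tends to zero along the sequence. Equation (7) then gives

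$$R_P(T)\ge\tfrac18\Delta_1\rho\,T\sqrt{\epsilon(T)},$$

which contradicts $R_P(T)=O(T\epsilon(T))$.

For sufficiency, we let the machines take turns challenging the leader at rare, randomly placed times. Choose $d>0$ such that the limit inferior in Eq. (9) exceeds $(M+2)d$. A rate is Lipschitz, so we may define the clock

$$\Lambda(t)=\int_1^t\frac{f'(u)}u\,du=\epsilon(t)-\epsilon(1)+\int_1^t\frac{\epsilon(u)}u\,du .$$

It is continuous, nondecreasing and, by Eq. (9), unbounded. Draw one uniform variable $U\in(0,1)$, and let $\tau_j$ be the first real time at which $\Lambda$ reaches $(j+U)d$, for $j\ge0$. Averaging over $U$, and using the second expression for $\Lambda$, we obtain

$$E\sum_{\tau_j\le T}\tau_j=\frac1d\int_1^Tu\,d\Lambda(u)\le\frac{f(T)}d,
\qquad \frac{\tau_{j+1}}{\tau_j}\ge e^{d/\epsilon(\tau_j)}.\tag{11}$$

The challenger in the epoch $[\tau_j,\tau_{j+1})$ is the machine $k\equiv j\pmod M$. At even trials of this epoch we set $\delta_k(t)=2\tau_j$. All other values of $\delta$ are zero.

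Let machine 1 be best, with $\mu_1>0$. Put $g=\min_{k\ne1}g_k$ and $\nu=\mu_1-g$. Then $\nu\ge0$ and $\mu_k\le\nu$ for $k\ne1$. By Eq. (2), the event

$$\mathcal G_s=\{W_{k1}(t)\le gt/4\ \text{ for all }t\ge s,\ k\ne1\}$$

fails with probability at most $Me^{-g^2s/8}$. Suppose that it holds and that machine 1 is the challenger of an epoch with $\tau_j\ge s+1$. By Eq. (11), once $s$ exceeds a constant we have $\tau_j>4$ and $\tau_{j+1}\ge17\tau_j/g$.

We claim that machine 1 is played at every even trial of this epoch and at every odd trial after it. If the claim holds through time $t\ge s$, then $N_1(t)\ge(t-\tau_j)/2-2$, and hence

$$X(t)\ge(\mu_1+\nu)N_1(t)-\nu t-\frac{gt}4>\frac{gt}4-2\tau_j .\tag{12}$$

At an even trial of the epoch, the bonus $2\tau_j$ therefore makes machine 1 win. After the epoch the right side is positive, so machine 1 wins the odd trials. This proves the claim by induction.

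Equation (12) also shows that $X(t-1)>2\tau_i$ whenever $i>j$ and $t\ge17\tau_i/g$. In a later epoch $i$, mistakes are thus confined to the trials before $17\tau_i/g$.

For a given large $t$, take $s=\lceil16\ell(t)/g^2\rceil$. Then $\mathcal G_s$ fails with probability at most $M\epsilon(t)^2$, and

$$\Lambda(t)-\Lambda(s+1)\ge\int_{\ell(t)}^t\frac{\epsilon(u)}u\,du-\epsilon(\ell(t))\Big\{1+\log\frac{s+1}{\ell(t)}\Big\}>(M+1)d .$$

For every $U$, at least $M$ complete epochs therefore lie between $s+1$ and $t$, and machine 1 is the challenger in one of them. So a mistake at trial $t$ requires either that $\mathcal G_s$ fail or that $\tau_i\le t<17\tau_i/g$ for some $i$. Summing over $t$,

$$R_P(T)\le O(1)+M\sum_{t\le T}\epsilon(t)^2+\frac{17}g\,E\sum_{\tau_i\le T}\tau_i .$$

Since $\epsilon(t)\le\min\{\epsilon(1),f(T)/t\}$, the first sum is at most $2\epsilon(1)f(T)$. Equation (11) bounds the last term. We have proved our main result.

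**Result 2.** *Fix $M\ge2$, $\omega\ge0$ and a rate $f$. There is a single fluctuation with $R_P(T)=O(f(T))$ in every environment with $P_*>\theta$ if and only if Eq. (9) holds. The implied constant may depend on $P$. The condition remains necessary if all the probabilities are known to lie in an arbitrarily short open interval above $\theta$.*

For example, $T/\log T$ and $T/(\log T\log\log T)$ are attainable. No rate with $\int^\infty f(u)u^{-2}du<\infty$ is attainable, which excludes $T/(\log T)^{1+\alpha}$ and every power $T^{1-\alpha}$.

The situation changes when the fluctuation may depend on the horizon $T\ge3$. We will make the body imitate successive elimination [13]. The difficulty is that it cannot count plays. When a poor machine drops out, its turns must be shared almost equally among the others, since extra turns are indistinguishable from extra merit. Put

$$\lambda=\log T,\qquad B=3(1+M^2)^{M^2},\qquad t_i=B^{2i-2}-1,\qquad n_i=5B^i\sqrt\lambda .$$

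Phase $i\ge1$ consists of the trials $t_i<t\le t_{i+1}$. In this phase we use

$$\delta_k(t)=h_i\,\sigma_t(k),\qquad 2Bn_i<h_i<3Bn_i,$$

where the $\sigma_t$ are independent uniform permutations of $\{1,\dots,M\}$. We take $h_i\notin\mathbb Q+\theta\mathbb Q$, which rules out ties, and write $h=h_i$ within a phase.

Again let machine 1 be best, with $\mu_1>0$. Put $y_k=Q_1-Q_k$ and $x=\max_kQ_k-Q_1$. Let $\pi_k$ be the probability, given the current scores, that $k$ is played next. If $Q_j\ge Q_k$ and $k$ wins under $\sigma$, then $j$ wins after $\sigma(j)$ and $\sigma(k)$ are exchanged. Thus $\pi_j\ge\pi_k$.

Call a state *unfair* if $\pi_j>\pi_1$ for some $j$. We claim that every unfair state with $x<h$ can be given a label $(k,m)$, with $1\le m<M$, such that

$$mh-x<y_k<mh,\qquad \pi_1-\pi_k\ge M^{-2}.\tag{13}$$

Indeed, there is a $\sigma$ under which $j$ wins, but under which machine 1 does not win after $\sigma(1)$ and $\sigma(j)$ are exchanged. Since $x<h$, we have $\sigma(j)>\sigma(1)$, and machine 1 beats $j$ after the exchange. Some third machine $k$ must therefore satisfy

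$$Q_1+h\sigma(j)<Q_k+h\sigma(k)<Q_j+h\sigma(j).$$

This gives the first part of Eq. (13), with $m=\sigma(k)-\sigma(j)\ne0$. As $y_k\ge-x>-h$, we have $m\ge1$. It follows that $y_k>0$ and $Q_j-Q_k>h$.

For the second part, exchanging $\sigma(1)$ and $\sigma(k)$ maps the permutations won by $k$ injectively to those won by 1. Every permutation with $\sigma(1)=M$ and $\sigma(j)=M-1$ is won by 1. None of these is in the image, since $k$ would lose to $j$ after the exchange. They have probability $1/\{M(M-1)\}$, which proves the claim.

The expected increment of $y_k$ is

$$v_k=\mu_1(\pi_1-\pi_k)+\Delta_k\pi_k .$$

It is always at least $-\mu_1$, and it is nonnegative when $y_k\ge0$. It is at least $g_k/M$ in a fair state, and at least $\mu_1/M^2$ in a state with label $(k,m)$.

The process $y_k(t)-\sum_{u<t}v_k(u)$ is a martingale with respect to the past trials alone. By Azuma's inequality, outside an event of probability $2M/T$ its absolute value is at most $2\sqrt{t\lambda}$ for all $k$ and $t\le T$. We work outside that event, so that

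$$\Big|y_k(t)-y_k(s)-\sum_{s\le u<t}v_k(u)\Big|\le n_i-1\qquad(s\le t\le\min(t_{i+1},T)).\tag{14}$$

For $t_i\le t\le t_{i+1}$, let $V(t)$ be $\mu_1$ times the number of unfair states at times in $[t_i,t)$. We show by induction on $i$ and $t$ that

$$x(t)\le Bn_i,\qquad V(t)\le Bn_i .\tag{15}$$

We have $x(t_i)\le n_i$, by the preceding phase or because $x(0)=0$. Equation (14) and the bounds on $v_k$ then give $x(t)\le2n_i+V(t)$ throughout the phase. Suppose that Eq. (15) holds before time $t$, and assign one label to each unfair state in $[t_i,t)$.

Let the label $(k,m)$ occur $r$ times, first at $u$ and last at $w$. Since $y_k(u)>h-Bn_i>n_i$, Eq. (14) shows that $y_k$ stays positive, with nonnegative drift, for the rest of the phase. Equations (13) and (14) give

$$(r-1)\mu_1/M^2\le y_k(w)-y_k(u)+n_i-1\le x(u)+n_i-1 .$$

Hence $r\mu_1\le M^2\{3n_i+V(u)\}$.

Order the labels by first appearance, and let $S_l$ be the contribution of the first $l$ labels to $V(t)$. When label $l+1$ first appears, $V\le S_l$. Therefore

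$$S_{l+1}+3n_i\le(1+M^2)(S_l+3n_i).$$

There are fewer than $M^2$ labels, so $V(t)+3n_i\le Bn_i$. This proves Eq. (15).

In unfair states $v_k\ge g_k/M-2\mu_1$. Adding the drifts over all phases up to $i$, we find, for $t\le t_{i+1}$,

$$y_k(t)\ge\frac{g_kt}M-2B\sum_{l\le i}n_l-n_i\ge\frac{g_kt}M-5Bn_i .$$

If machine $k\ne1$ is played at a trial $t+1$ of phase $i$, then $y_k(t)<3MBn_i$ and $n_i\le5B\sqrt{(t+1)\lambda}$. Together these inequalities bound $t+1$ by $\lambda/g_k^2$ times a constant depending only on $M$. The exceptional event adds at most $2M$ to $EN_k(T)$. We conclude as follows.

**Result 3.** *For every $M\ge2$, $\omega\ge0$ and $T\ge3$, there is a fluctuation, independent in time, such that every environment with $P_*>\theta$ satisfies*

$$R_P(T)\le C_M\log T\sum_{\Delta_k>0}\frac{\Delta_k}{\min(\Delta_k,P_*-\theta)^2},$$

*where $C_M$ depends only on $M$. For $\omega=0$, this is $C_M\log T\sum_{\Delta_k>0}\Delta_k^{-1}$ in every environment.*

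For two machines we can also find the best coefficient. Write $\Delta=|P_1-P_2|$. We imitate the sequential tests of Refs. [14,15]: at trial $t+1$, the bonus $h(t)=\sqrt{t\lambda/2}+2$ is given to the two machines alternately.

Let machine 1 be best and assume $\omega\le\omega_0$, that is, $\mu_1+\mu_2\ge0$. As long as machine 1 has been played on each of its turns, $N_2(t)\le(t+1)/2$, and so

$$X(t)\ge\Delta t/2-1-W_{21}(t).$$

By Eq. (2), the probability that $W_{21}(t)\ge\Delta t/2+\sqrt{t\lambda/2}$ for some $t\ge1$ is at most $\sum_te^{-\lambda-\Delta^2t/2}\le2/(\Delta^2T)$. Outside this event, induction gives $X(t)>-h(t)$, and machine 1 never misses a turn.

Machine 2 is then played at trial $t+1$ only on its own turn, and only if $W_{21}(t)\ge\Delta t/2-\sqrt{t\lambda/2}-3$. For any $\eta>0$, the probabilities of these events over $t\ge2(1+\eta)\lambda/\Delta^2$ have a sum bounded uniformly in $T$. Thus $EN_2(T)\le(1+\eta)\lambda/\Delta^2+O(1)$, and

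$$\limsup_{T\to\infty}\frac{\Delta R_P(T)}{\log T}\le1 .\tag{16}$$

Garivier, Kaufmann and Lattimore [15] showed, for Gaussian rewards, that strategies which sample equally and then commit lose a factor of two. A TOW body need not have that form. However, Eq. (5) shows that unequal sampling itself commits the body, and this lets us use their idea of comparing with a midpoint environment.

Consider any family of fluctuations, one for each horizon, with regret $O(\log T)$ in every environment in $(\theta,1)^2$. Fix $p\in(\theta,1)$, put $\mu=p-\theta$, and choose

$$0<c<\mu,\qquad 0<z<4p(1-p)(1-c/\mu).$$

By Eq. (4), $EK(T)\le A\lambda$ for a constant $A$. For small $\Delta$, chosen after $A$, define

$$P=(p+\tfrac\Delta2,\ p-\tfrac\Delta2),\qquad P'=(p,\ p+\Delta^2),\qquad
\beta=\frac{2\mu z/\Delta^2+4/\Delta}{\mu-c}.$$

Let $n=\lceil\beta\lambda\rceil$, and consider the $\mathcal F_n$-measurable event

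$$\mathcal H=\{K(T)\le\lambda/\Delta,\ \ X(n)\ge c(n+1)+3\lambda/\Delta\}.$$

In $P'$, Eq. (2) shows that $D_n(t)\le\lambda/\Delta+(\mu-c)(t-n)$ for all $t\ge n$, with conditional probability tending to one. On $\mathcal H$, Eq. (5) then holds with $s=n$, and the inferior machine 1 is played $T-O(\lambda)$ times. Hence $\Pr_{P'}(\mathcal H)=O(\lambda/T)$.

The log-likelihood ratio of $P$ to $P'$ on $\mathcal F_n$ is a sum of $n$ bounded terms. Their conditional means in $P$ are at most $I=\max_k\mathrm{kl}(P_k,P'_k)$. As $\Delta\to0$,

$$I\sim\frac{\Delta^2}{8p(1-p)},\qquad \beta I\to\frac{z}{4p(1-p)(1-c/\mu)}<1 .$$

For small fixed $\Delta$, choose $\xi$ with $\beta I<\xi<1$. By Chebyshev's inequality, the likelihood ratio is at most $T^\xi$ with probability tending to one in $P$. It follows that

$$\Pr\nolimits_P(\mathcal H)\le T^\xi\Pr\nolimits_{P'}(\mathcal H)+o(1)\to0 .$$

On the other hand, if $N_2(T)\le z\lambda/\Delta^2$ in $P$, then

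$$X(n)\ge\mu n-2\mu N_2(n)+W_{12}(n)\ge cn+4\lambda/\Delta+W_{12}(n).$$

Here $W_{12}(n)/\lambda\to0$ in probability, while $\Pr\{K(T)>\lambda/\Delta\}\le A\Delta$. Therefore

$$\Pr\nolimits_P\{N_2(T)\le z\lambda/\Delta^2\}\le A\Delta+o(1),$$

and $\liminf_T\Delta R_P(T)/\lambda\ge z(1-A\Delta)$. We let $\Delta\to0$, then let $z$ increase to its upper limit, and finally let $c\to0$. This gives

$$\liminf_{\Delta\to0}\ \liminf_{T\to\infty}\frac{\Delta R_P(T)}{\log T}\ge4p(1-p).\tag{17}$$

The corresponding Lai–Robbins coefficient, $\Delta^2/\mathrm{kl}(P_2,P_1)$, tends to $2p(1-p)$. By Pinsker's inequality it never exceeds $1/2$. When $\omega<1$ we may take $p=1/2$ in Eq. (17), which then matches Eq. (16).

**Result 4.** *For two machines and $0\le\omega<1$,*

$$\min\ \sup_{P\in(\theta,1)^2}\ \limsup_{T\to\infty}\frac{|P_1-P_2|\,R_P(T)}{\log T}=1,$$

*where the minimum is over all horizon-dependent families of fluctuations. The alternating signal attains it. For unrestricted algorithms the value is $1/2$.*

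An optimal fluctuation thus reverses direction at every trial. This agrees with the benefit of negative autocorrelation observed in Refs. [6,9,10].

In this Letter, we determined how far a fluctuation can replace the tuning of TOW dynamics. Excessive punishment cannot be repaired. Insufficient punishment can be repaired at logarithmic cost if the horizon is known, but only at nearly linear cost otherwise. The usual remedy for an unknown horizon, restarting at increasing times, is unavailable because the body can be moved back only by playing. The way the scores are compared is essential: choosing machines in proportion to their accumulated coins, as in a randomized Pólya urn, does concentrate on the best machine almost surely [16].

We have not treated the boundary $P_*=\theta$, and we have not tried to optimize the constant $C_M$, which is very large. Our lower bounds assume a fixed weight and a body that neither forgets nor saturates. They show that a device meant to run indefinitely in an unknown environment needs an adaptive weight or some other change in its learning rule, whatever its source of noise.
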